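\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\def\reals{\mathbb{R}}
\def\ones{\mathbf{1}}
\def\ab{\mathbf{a}}
\def\eb{\mathbf{e}}
\def\gb{\mathbf{g}}
\def\pb{\mathbf{p}}
\def\rb{\mathbf{r}}
\def\ub{\mathbf{u}}
\def\yb{\mathbf{y}}
\def\zb{\mathbf{z}}
\def\pib{\bm{\pi}}
\def\Te{\mathcal{T}^{\mathrm{e}}}
\def\Tp{\mathcal{T}^{\mathrm{p}}}
\def\Mcal{\mathcal{M}}
\def\Lcal{\mathcal{L}}
\def\Ds{\Delta^{\mathrm{S}}}
\def\JED{J^{\mathrm{ED}}}
\def\MV{\mathsf{MV}^{\mathrm{ms}}}

\title{Marginal Value of Mobile Storage:\\ A Short Proof by Energy Shipments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the formula of Agwan, Qin, Poolla and Varaiya, which expresses the marginal value of a mobile storage unit through the locational marginal prices (LMPs) on its route. We work in their dispatch model, with convex differentiable generation costs, and assume that at most one storage constraint of the unit binds in each period, as their statement also requires. The proof ships energy from each period to the next energy-constrained period. Comparing the cost of these shipments with weak duality gives one two-sided inequality, which both identifies the dual variables and shows that the marginal value exists. No matrix inversion or sensitivity theorem is needed. We also show that linear independence of the binding constraints alone does not imply the original formula, and we prove a version that holds under that condition.
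\end{abstract}

\section{Introduction}

A battery carried by a vehicle can absorb energy at one bus and return it later at another. The benefit of enlarging such a battery is measured by its marginal value, the rate at which the optimal dispatch cost falls as its capacity grows. Agwan, Qin, Poolla and Varaiya \cite{AQPV} expressed this quantity through locational marginal prices (LMPs). Their main result, \cite[Theorem~2]{AQPV}, allows for travel times and power limits, and their exact relocation algorithm is built on it. It divides the periods into energy-constrained and power-constrained ones, and prices each binding constraint by a difference of two LMPs.

The proof in \cite{AQPV} has two stages. Lagrangian sensitivity is invoked to write the marginal value in terms of dual variables. The dual variables are then computed from the stationarity conditions, by encoding the binding pattern in a $T\times T$ matrix, showing that this matrix is nonsingular, and describing its inverse. Since each answer is a difference of two prices, one expects a more direct explanation: buy in one period and sell in another.

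\subsection{Contribution and paper organization}

We turn this explanation into a complete proof. Suppose that at most one storage constraint of the unit binds in each period. Charging one extra unit of energy in period $t$ and releasing it in the next energy-constrained period affects the binding constraint of period $t$ and no other binding constraint. These shipments therefore give a feasible response to every small change in the storage limits, and hence an upper bound on the optimal cost. Weak duality gives a lower bound. The two bounds touch, so their slopes agree, and this equality is the theorem.

This one comparison replaces both stages of the original proof. It uses neither the stationarity conditions for storage nor complementary slackness, and it proves differentiability of the optimal cost along the way. It also needs less than \cite{AQPV} assumes. Costs need only be convex and differentiable, and no independence condition is placed on the lines or on the other storage units.

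One point about hypotheses should be made at the outset. In \cite{AQPV}, the division of the periods into two disjoint types is presented as a consequence of the linear independence constraint qualification (LICQ). We show by example that it is an additional hypothesis, without which the formula can fail. Theorem~\ref{th:main} is the result of \cite{AQPV} in every case in which that division exists. Theorem~\ref{th:overlap} gives a formula that holds under LICQ alone.

Sections~\ref{sec:model} and~\ref{sec:dispatch} set up the model and the dispatch problem. Section~\ref{sec:mv} states the main result, and Section~\ref{sec:overlap} allows energy and power limits to bind together. Section~\ref{sec:ill} works through two examples, and Section~\ref{sec:concl} concludes. The proofs are in the appendices. The whole proof of the main result is Appendix~\ref{app:main}.

\subsection{Related Literature}

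For stationary storage without power limits, Bose and Bitar \cite{BB} and Qin, Yang and Rajagopal \cite{QYR} relate the marginal value to the positive increments of the LMPs. The model and the formula treated here are those of \cite{AQPV}, which contains the only earlier proof of that formula known to us.

Power limits have also been studied for a single store. Horsley and Wrobel \cite{HW} introduce a shadow price of stored energy in continuous time, and show that the rent of the reservoir is its total positive variation. Cruise, Flatley, Gibbens and Zachary \cite{CFGZ} develop the discrete-time Lagrangian theory and, under differentiability assumptions, obtain sensitivities to capacity and rate limits. Girard \cite{Girard} reads capacity marginals from the slopes of forward and backward value functions. These approaches pass through an auxiliary price or value function, which our proof of Theorem~\ref{th:main} does not need. The sequence $v$ in Theorem~\ref{th:overlap} is the shadow price of \cite{HW,CFGZ}, identified with particular LMPs.

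Both ideas in the proof are classical. Differentiating a value function by squeezing it between two touching bounds goes back to Benveniste and Scheinkman \cite{BS}; see also the sandwich lemma of Clausen and Strub \cite{CS}. Pricing a constraint by sending flow around a cycle is the principle behind the network simplex method \cite[Ch.~11]{AMO}. Our contribution is to combine them for this problem. No result from these works is used in the proofs.

\section{Modelling the Grid and the Storage Fleet}\label{sec:model}

\subsection{Notations}
We write $[T]=\{1,\dots,T\}$ and $x_+=\max\{x,0\}$, and $\ones$ is a vector of ones. The standard basis of $\reals^T$ is $\eb_1,\dots,\eb_T$, and we set $\eb_{T+1}=\mathbf{0}$.

\subsection{Power network}
The network has $n$ buses and is operated over $T$ periods. In period $t$, bus $i$ has a fixed load $d_i(t)$ and a generation $g_i(t)\in\reals$. The total cost is
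\[
C(\gb)=\sum_{t=1}^T\sum_{i=1}^n C_{i,t}(g_i(t)),
\]
where each $C_{i,t}:\reals\to\reals$ is convex and differentiable. This includes the strictly convex quadratic costs of \cite{AQPV}. As in that paper, every bus has a generator and generation is not bounded; Remark~\ref{re:nonsmooth} deals with other costs. Line flows are governed by a shift-factor matrix $H$ and a vector of limits $\bar{\mathbf{f}}$.

\subsection{Mobile energy storage}
There are $K$ storage units, and their routes are fixed. In period $t$, unit $k$ is connected to bus $i_k(t)$ for a time $\Ds_k(t)\ge0$, the rest of the period being spent in travel. It charges an amount $u_k(t)$, where a negative amount means discharging. It starts empty, so its state of charge is
\[
s_k(t)=u_k(1)+\dots+u_k(t).
\]
Its energy capacity is $\bar s_k$. Its power rating is a differentiable function $\bar u_k(\bar s_k)$ of that capacity.

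\section{Optimal Dispatch and Prices}\label{sec:dispatch}

The net injection at bus $i$ in period $t$ is
\[
p_i(t)=g_i(t)-d_i(t)-\sum_{k:\,i_k(t)=i}u_k(t).
\]
The system operator solves the following problem, whose constraints range over all $t$ and $k$:
\begin{subequations}\label{eq:ED}
\begin{align}
\min_{\gb,\ub}\quad & C(\gb)\\
\text{s.t.}\quad & \ones^\top\pb(t)=0,\quad H\pb(t)\le\bar{\mathbf{f}},\label{eq:net}\\
& 0\le s_k(t)\le\bar s_k,\label{eq:energy}\\
& -\bar u_k(\bar s_k)\Ds_k(t)\le u_k(t)\le\bar u_k(\bar s_k)\Ds_k(t).\label{eq:power}
\end{align}
\end{subequations}
Let $\JED$ be the optimal value. The \emph{marginal value} of unit $k$ is
\[
\MV_k=-\partial\JED/\partial\bar s_k .
\]

Fix an optimal solution $(\gb^\star,\ub^\star)$ and any optimal dual variables. The words \emph{binding} and \emph{slack} always refer to this solution. The dual variables are $\gamma(t)$ and $\bm\beta(t)$ for \eqref{eq:net}, $\nu_k(t)$ and $\mu_k(t)$ for the lower and upper bounds in \eqref{eq:energy}, and $\omega_k(t)$ and $\phi_k(t)$ for the lower and upper bounds in \eqref{eq:power}. The LMPs are
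\[
\bm\lambda(t)=\gamma(t)\ones-H^\top\bm\beta(t).
\]
Optimality of the dual variables means that those of the inequalities are nonnegative and that the Lagrangian $\Lcal(\gb,\ub)$ has infimum $\JED$. Since $\Lcal(\gb^\star,\ub^\star)\le C(\gb^\star)=\JED$, the infimum is attained at $(\gb^\star,\ub^\star)$. The part of $\Lcal$ that depends on $\gb$ is $C(\gb)-\sum_t\bm\lambda(t)^\top\gb(t)$, so each LMP is the local marginal cost:
\begin{equation}\label{eq:mc}
\lambda_i(t)=C_{i,t}'(g_i^\star(t)).
\end{equation}

From now on we fix one unit $k$ with $\bar s_k>0$. The prices on its route are
\[
\pi(t)=\lambda_{i_k(t)}(t)\quad(t\in[T]),\qquad \pi(T+1)=0,
\]
and $\pib=(\pi(1),\dots,\pi(T))^\top$. We write its $4T$ \emph{storage constraints} \eqref{eq:energy}--\eqref{eq:power} as $\ab_j^\top\ub_k\le c_j$, with lower bounds multiplied by $-1$. Their dual variables $\nu_k,\mu_k,\omega_k,\phi_k$ are collected in a vector $\yb=(y_j)\ge\mathbf{0}$.

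\section{Marginal Value of Mobile Storage}\label{sec:mv}

\subsection{Pricing a constraint by a shipment}
The first result says that if a change of schedule moves one binding constraint by one unit and leaves the others alone, then its profit at the LMPs is the dual variable of that constraint.

\begin{lemma}[Shipments]\label{lem:ship}
Let $\Mcal$ be a set of storage constraints of unit $k$, called \emph{marked}, that contains all the binding ones. Suppose that for each $j\in\Mcal$ there is a vector $\zb_j\in\reals^T$ with $\ab_j^\top\zb_j=1$ and $\ab_l^\top\zb_j=0$ for all other $l\in\Mcal$. Then $y_j=-\pib^\top\zb_j$ for $j\in\Mcal$, and $y_j=0$ for $j\notin\Mcal$. Moreover, $\MV_k$ exists and
\begin{equation}\label{eq:env}
\MV_k=\sum_{t=1}^T\Big[\mu_k(t)+\bar u_k'(\bar s_k)\Ds_k(t)\big(\omega_k(t)+\phi_k(t)\big)\Big].
\end{equation}
\end{lemma}

\subsection{The marginal value formula}

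\begin{assumption}[One limit at a time]\label{ass:one}
In each period, at most one of the four storage constraints of unit $k$ is binding.
\end{assumption}

Under this assumption, split $[T]$ into disjoint sets $\Te$ and $\Tp$. A period goes into $\Te$ if an energy constraint binds, into $\Tp$ if a power constraint binds, and into either set if neither binds. For every $t\in[T]$, let
\begin{align*}
\sigma(t)&=\min\{\tau\in\Te\cup\{T+1\}:\tau>t\},\\
\delta(t)&=\pi(\sigma(t))-\pi(t).
\end{align*}
Thus $\delta(t)$ is the profit from buying a unit of energy in period $t$ and selling it in the next period of $\Te$.

\begin{theorem}[Marginal value of mobile storage]\label{th:main}
Under Assumption~\ref{ass:one}, $\MV_k$ exists and is given by \eqref{eq:env}, where
\begin{align*}
\mu_k(t)&=\delta(t)_+, & \omega_k(t)+\phi_k(t)&=0, & t&\in\Te,\\
\mu_k(t)&=0, & \omega_k(t)+\phi_k(t)&=|\delta(t)|, & t&\in\Tp.
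\end{align*}
\end{theorem}

The two cases have the same origin. In every period, the upper bound of the relevant type has price $\delta(t)_+$ and the lower bound has price $(-\delta(t))_+$. A larger battery moves only the upper energy bound, which gives a positive part. A larger power rating moves both power bounds, which gives an absolute value.

\begin{remark}[Relation to the original statement]\label{re:rel}
Theorem~\ref{th:main} contains \cite[Theorem~2]{AQPV}. That result assumes LICQ and is stated for disjoint sets $\Te$ and $\Tp$ of energy-constrained and power-constrained periods. Disjointness excludes two binding constraints of different types in one period. LICQ excludes two of the same type, because their normals are opposite. Hence Assumption~\ref{ass:one} holds. For $t\in\Tp$ our $\sigma$ agrees with the map $\sigma$ of \cite{AQPV} wherever the latter is defined, and for the $r$-th period $t_r^{\mathrm e}$ of $\Te$ it gives $t_{r+1}^{\mathrm e}$.

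In \cite{AQPV} the two sets are read from the solution, assumed unique, of the arbitrage problem of minimizing $\pib^\top\ub_k$ subject to \eqref{eq:energy}--\eqref{eq:power}. This gives the same sets, because $\ub_k^\star$ solves that problem. Otherwise, by \eqref{eq:mc}, a small step toward a cheaper schedule, covered by the generators on the route, would lower the dispatch cost.
\end{remark}

If no power limit binds, we may take $\Te=[T]$, so that $\sigma(t)=t+1$. This recovers \cite[Theorem~1]{AQPV} at positive capacities.

\begin{corollary}[Rapid mobile storage]
If $\bar s_k>0$ and no power constraint of unit $k$ binds, then
\[
\MV_k=\sum_{t=1}^T\big(\pi(t+1)-\pi(t)\big)_+ .
\]
\end{corollary}

\section{Simultaneous Energy and Power Limits}\label{sec:overlap}

A unit may become full in a period in which it charges at full power. Assumption~\ref{ass:one} then fails, although LICQ may still hold. Lemma~\ref{lem:ship} covers this case too, with a different choice of shipments.

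Cut $\{1,\dots,T+1\}$ into \emph{blocks} of consecutive periods, with a cut immediately after each period in which an energy constraint of unit $k$ binds. The \emph{anchor} of the last block is $T+1$. In each other block, choose as anchor any period in which both power constraints of unit $k$ are slack.

\begin{theorem}[Marginal value under LICQ]\label{th:overlap}
Suppose that the normals $\ab_j$ of the binding storage constraints of unit $k$ are linearly independent. Then every block has an anchor. Let $v(t)$ be the value of $\pi$ at the anchor of the block containing $t$. Then $\MV_k$ exists and is given by \eqref{eq:env}, where, for all $t\in[T]$,
\begin{align*}
\mu_k(t)&=\big(v(t+1)-v(t)\big)_+,\\
\omega_k(t)+\phi_k(t)&=|v(t)-\pi(t)|.
\end{align*}
\end{theorem}

Under Assumption~\ref{ass:one}, the last period of each block can serve as its anchor. In general the anchor may lie earlier in the block, and its LMP is the one that values the stored energy.

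\begin{remark}[Nonsmooth costs and generator limits]\label{re:nonsmooth}
Suppose that the costs are only convex, possibly with the value $+\infty$ outside an interval, and that optimal primal and dual solutions with equal values exist. Under their respective hypotheses, the formulas for the dual variables in Theorems~\ref{th:main} and~\ref{th:overlap} still hold, and \eqref{eq:env} holds whenever $\MV_k$ exists. This covers the variant mentioned in \cite{AQPV}, where quadratic costs are replaced by conditions that make the optimal value differentiable.
\end{remark}

\section{Illustrations}\label{sec:ill}

Take one bus, one storage unit (whose index we drop), and $T=4$. Let the cost be $g^2/2$ in each period, and let $\Ds(t)=1$, $\bar s=3$ and $\bar u(3)=2$. Then $\pi(t)=d(t)+u^\star(t)$. In both examples the stated schedule is feasible and the stated dual variables are supported on binding constraints. Optimality is confirmed by checking, for each $t$, that
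\[
\pi(t)+\sum_{\tau\ge t}\big(\mu(\tau)-\nu(\tau)\big)+\phi(t)-\omega(t)=0 .
\]

\subsection{One limit at a time}
For the loads $(1,3,8,6)$, we have
\[
\ub^\star=(2,1,-2,-1),\qquad \pib=(3,4,6,5).
\]
The nonzero dual variables are $\phi(1)=\mu(2)=\omega(3)=1$ and $\nu(4)=5$. Here $\Te=\{2,4\}$ and $\Tp=\{1,3\}$, so $\delta=(1,1,-1,-5)$. Theorem~\ref{th:main} reproduces the values of $\mu$ and $\omega+\phi$, and gives $\MV=1+2\bar u'(3)$.

\subsection{Two limits in the same period}
For the loads $(3,1,6,8)$, we have
\[
\ub^\star=(1,2,-1,-2),\qquad \pib=(4,3,5,6).
\]
The nonzero dual variables are $\mu(2)=\phi(2)=\omega(4)=1$ and $\nu(4)=5$. The binding storage constraints are those on $s(2)$, $u(2)$, $s(4)$ and $u(4)$, and they are linearly independent. Each balance equation involves its own variable $g(t)$, so LICQ holds for \eqref{eq:ED}. The arbitrage problem has a unique solution, because the positive dual variables force all four constraints to bind.

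Nevertheless, $\mu(2)$ and $\phi(2)$ are both positive. The formulas of Theorem~\ref{th:main} therefore fail whichever set period~$2$ is assigned to. With $\Te=\{2,4\}$ they would give $3+2\bar u'(3)$ for the marginal value. Theorem~\ref{th:overlap} applies with anchors $1$, $3$ and $5$. It gives $v=(4,4,5,5,0)$ and the correct value $\MV=1+2\bar u'(3)$.

\section{Conclusion}\label{sec:concl}

When at most one storage constraint of a unit binds in each period, the price of that constraint is, up to sign, the profit of one energy shipment. For convex differentiable costs, comparing these shipments with weak duality proves the marginal value formula of \cite{AQPV}, including the existence of the derivative. With other shipments, the same comparison gives a formula whenever the binding storage constraints of the unit are linearly independent.

\begin{thebibliography}{9}

\bibitem{AQPV}
U.~Agwan, J.~Qin, K.~Poolla, and P.~Varaiya, ``Mobile energy storage in power network: Marginal value and optimal operation,'' arXiv:2303.09704, 2023.

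\bibitem{BB}
S.~Bose and E.~Bitar, ``The marginal value of networked energy storage,'' arXiv:1612.01646, 2016.

\bibitem{QYR}
J.~Qin, I.~Yang, and R.~Rajagopal, ``Submodularity of storage placement optimization in power networks,'' \emph{IEEE Trans. Autom. Control}, vol.~64, no.~8, 2019.

\bibitem{HW}
A.~Horsley and A.~J. Wrobel, ``Efficiency rents of pumped-storage plants and their uses for operation and investment decisions,'' \emph{J. Econ. Dyn. Control}, vol.~27, no.~1, pp.~109--142, 2002.

\bibitem{CFGZ}
J.~Cruise, L.~Flatley, R.~Gibbens, and S.~Zachary, ``Optimal control of storage incorporating market impact and with energy applications,'' arXiv:1406.3653, 2014.

\bibitem{Girard}
R.~Girard, ``Exact value functions and sensitivities for energy storage by fast Legendre transforms,'' arXiv:2610.31213, 2026.

\bibitem{BS}
L.~M. Benveniste and J.~A. Scheinkman, ``On the differentiability of the value function in dynamic models of economics,'' \emph{Econometrica}, vol.~47, no.~3, pp.~727--732, 1979.

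\bibitem{CS}
A.~Clausen and C.~Strub, ``Reverse calculus and nested optimization,'' \emph{J. Econ. Theory}, vol.~187, 2020.

\bibitem{AMO}
R.~K. Ahuja, T.~L. Magnanti, and J.~B. Orlin, \emph{Network Flows: Theory, Algorithms, and Applications}. Prentice Hall, 1993.

\end{thebibliography}

\appendices

\section{Proofs for Section~\ref{sec:mv}}\label{app:main}

\subsection*{Proof for Lemma~\ref{lem:ship}}
Let $V(\rb)$ be the optimal cost when each limit $c_j$ is replaced by $c_j+r_j$. Put $\hat y_j=-\pib^\top\zb_j$ for $j\in\Mcal$, and $\hat y_j=0$ otherwise. We claim that, as $\rb\to\mathbf{0}$,
\begin{equation}\label{eq:sandwich}
-\yb^\top\rb\;\le\;V(\rb)-\JED\;\le\;-\hat\yb^\top\rb+o(\|\rb\|).
\end{equation}

The left inequality is weak duality: every point that is feasible for the new limits satisfies $\JED\le\Lcal(\gb,\ub)\le C(\gb)+\yb^\top\rb$.

For the right inequality, let $\zb=\sum_{j\in\Mcal}r_j\zb_j$. In each period $t$, add $z(t)$ both to $u_k^\star(t)$ and to the generation at bus $i_k(t)$. No net injection changes. Both sides of each marked constraint $j$ grow by $r_j$. The unmarked constraints were slack, so they still hold for small $\rb$. The new point is therefore feasible, and by \eqref{eq:mc} its extra cost is
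\[
\pib^\top\zb+o(\|\rb\|)=-\hat\yb^\top\rb+o(\|\rb\|).
\]

Applying \eqref{eq:sandwich} to $\rb$ and to $-\rb$ gives $|(\yb-\hat\yb)^\top\rb|=o(\|\rb\|)$, so $\yb=\hat\yb$. Then \eqref{eq:sandwich} says that $V$ is differentiable at $\mathbf{0}$ with gradient $-\yb$. As $\bar s_k$ varies, the upper energy limits grow at rate $1$, the lower ones stay fixed, and both power limits of period $t$ grow at rate $\bar u_k'(\bar s_k)\Ds_k(t)$. The chain rule gives \eqref{eq:env}.\hfill$\blacksquare$

\subsection*{Proof for Theorem~\ref{th:main}}
Let $x(t)=s_k(t)$ for $t\in\Te$, and $x(t)=u_k(t)$ for $t\in\Tp$. In each period, mark one of the two bounds on $x(t)$, choosing the binding one if there is one. By Assumption~\ref{ass:one}, every binding constraint is marked.

The shipment $\eb_t-\eb_{\sigma(t)}$ raises $u_k(t)$ and $s_k(t)$ by one. Its only other effects are on $s_k(\tau)$ for $t<\tau<\sigma(t)$, where $\tau\in\Tp$, and on $u_k(\sigma(t))$ if $\sigma(t)\le T$, where $\sigma(t)\in\Te$. So it raises $x(t)$ by one and changes no other $x(\tau)$. Its profit is $\delta(t)$.\footnote{These shipments are the rows of the inverse matrix used in \cite{AQPV}. In the column of that inverse belonging to $\tau\in\Te$, the entries $-1$ occur only in the rows $t$ with $\sigma(t)=\tau$, and not in all earlier rows as described there. This slip does not affect the formula.}

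Apply Lemma~\ref{lem:ship}, using this shipment for a marked upper bound and its negative for a marked lower bound. We obtain \eqref{eq:env}. We also find that the marked dual variable of period $t$ is $\delta(t)$ or $-\delta(t)$, respectively, and that the other three vanish. Dual variables are nonnegative, so the upper bound on $x(t)$ has dual variable $\delta(t)_+$ and the lower bound has $(-\delta(t))_+$. These two are $\mu_k(t),\nu_k(t)$ for $t\in\Te$, and $\phi_k(t),\omega_k(t)$ for $t\in\Tp$, which gives the stated formulas.\hfill$\blacksquare$

\section{Proofs for Section~\ref{sec:overlap}}\label{app:overlap}

\subsection*{Proof for Theorem~\ref{th:overlap}}
Let $\{a+1,\dots,b\}$ be a block other than the last. An energy constraint binds at $b$, and also at $a$ unless $a=0$. If a power constraint were binding in every period of the block, the identity
\[
s_k(b)-s_k(a)=u_k(a+1)+\dots+u_k(b),
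\]
with $s_k(0)=0$, would be a linear dependence among binding constraints. Hence anchors exist. Write $\rho(t)$ for the anchor of the block containing $t$.

By independence, an upper and a lower bound on the same quantity never bind together. Mark the binding energy constraint at each block end $t\le T$. In each period that is not an anchor, mark one power constraint, choosing the binding one if there is one. Every binding constraint is now marked. We use two kinds of shipment.

\emph{Power constraints.} If $t$ is not an anchor, the shipment $\eb_t-\eb_{\rho(t)}$ raises $u_k(t)$ by one, and changes $\ub_k$ elsewhere only at an anchor. It changes $s_k(\tau)$ only for $\min\{t,\rho(t)\}\le\tau<\max\{t,\rho(t)\}$, and no such $\tau$ ends a block. Its profit is $v(t)-\pi(t)$.

\emph{Energy constraints.} If $t\le T$ ends a block, the shipment $\eb_{\rho(t)}-\eb_{\rho(t+1)}$ changes $\ub_k$ only at anchors. It raises $s_k(\tau)$ by one exactly for $\rho(t)\le\tau<\rho(t+1)$, and $t$ is the only block end in this range. Its profit is $v(t+1)-v(t)$.

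Apply Lemma~\ref{lem:ship}, again negating the shipments for lower bounds. This gives \eqref{eq:env}. By nonnegativity of the dual variables, it also gives $\omega_k(t)+\phi_k(t)=|v(t)-\pi(t)|$ when $t$ is not an anchor, and $\mu_k(t)=(v(t+1)-v(t))_+$ when $t$ ends a block. In the remaining cases, both sides of each formula are zero.\hfill$\blacksquare$

\subsection*{Proof for Remark~\ref{re:nonsmooth}}
Smoothness was used only in Lemma~\ref{lem:ship}, so it suffices to replace that lemma. The Lagrangian is affine in $\ub_k$ and bounded below, so $\pib+\sum_j y_j\ab_j=\mathbf{0}$. Unmarked constraints are slack, so their dual variables vanish by complementary slackness. Taking the inner product with $\zb_j$ gives $y_j=-\pib^\top\zb_j$ for $j\in\Mcal$.

Now let $\rb(\varepsilon)$ be the change in the limits when $\bar s_k$ grows by $\varepsilon$. The left inequality in \eqref{eq:sandwich} still holds, so $V(\rb(\varepsilon))+\yb^\top\rb(\varepsilon)$ is minimized at $\varepsilon=0$. If $\MV_k$ exists, this function is differentiable there and its derivative vanishes, which is \eqref{eq:env}.\hfill$\blacksquare$

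\end{document}
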